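# When Is Back-Propagation a Projection Oracle? A Square-Root Law for Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for projected gradient descent (PGD) with a generative prior assume an approximate projection onto the range of the generator. In practice, this projection is computed by gradient descent on the latent vector. We ask which generators justify the practice, in the sense that every second-order stationary point of the projection loss is nearly optimal, whatever the target.

To represent a bounded signal class of affine dimension $n$ to arbitrary accuracy, such a generator needs $\sqrt{2n}+O(1)$ latent variables, and this many suffice. Our upper and lower bounds differ by two, and the intrinsic dimension of the class plays no role. The main step shows that every convex body in $\mathbb R^n$ has an approximate parametrization by $\sqrt{2n}+O(1)$ variables that creates no spurious second-order stationary points, for any smooth objective. We also show that, for generators with a benign projection loss, plain back-propagation inherits the recovery guarantee of PGD.

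## 1 Introduction

### 1.1 Motivation

A generative prior models an unknown signal as $x^*=G(z^*)$ for a known map $G:\mathbb R^k\to\mathbb R^n$. Shah, Hyder, Asif and Hegde [1] recover $x^*$ by minimizing a loss $F$ over the range of $G$, using the iteration

$$x_{t+1}=P_G\big(x_t-\eta\nabla F(x_t)\big).$$

Their analysis assumes that $P_G$ returns an approximately nearest point of the range for every input $w\in\mathbb R^n$. Their implementation computes $P_G(w)$ by running gradient descent on the inner loss

$$L_w(z)=\tfrac12\|G(z)-w\|^2 .$$

The usual way to justify such a step is to prove that the landscape has no bad second-order stationary points. Here that must hold for all targets at once. We therefore ask: *how much can a generator with $k$ latent variables represent, if its inner loop is a projection oracle in this sense?*

The natural guess is $k$ dimensions, since a gradient has only $k$ entries. For ReLU networks, $k$ is indeed the limit. For smooth generators, the answer is about $k^2/2$.

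### 1.2 Contributions

We call a generator *benign* if all second-order stationary points of all the losses $L_w$ are approximate projections (Definition 1).

First, for a benign generator the outer loop of PGD can be omitted. Under the hypotheses of [1], every second-order stationary point of $F\circ G$ already recovers $x^*$ (**Contribution I**).

Second, the range of a benign generator is close to an affine space of dimension at most $k(k+3)/2$. For ReLU networks the bound is $k$ (**Contribution II**). These two results have short proofs that adapt known arguments.

Third, we prove a converse, which is our main theorem (**Contribution III**). Every convex body of dimension at most $k(k-1)/2$ can be filled, to any accuracy, by a benign generator with $k$ latent variables. The number of variables does not depend on the accuracy. One generator works for all smooth objectives, and it can be taken to be a network with one hidden layer of sine units.

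Fourth, we combine these bounds (**Contribution IV**). For every bounded signal class, they determine the least latent dimension of a benign generator to within two. They also show that stable recovery under benign priors takes $(\frac12+o(1))k^2$ measurements in the worst case, regardless of depth, width and weights.

### 1.3 Techniques

When $n>k$, every latent point is a critical point of $L_w$ for many targets $w$. Descent must then continue along a direction of negative curvature. A Hessian has about $k^2/2$ entries, which explains the upper limit.

To attain this limit we use harmonic functions, whose Hessians are either zero or indefinite. A dimension count shows that a generic harmonic map into about $k^2/2$ dimensions always offers an escape direction, for every linear objective. Shrinking the image makes its curvature large enough to handle nonlinear objectives too.

A shrunken image covers very little, and the maximum principle prevents it from closing up. We therefore spread many small harmonic cells over the boundary of the body and join them by necks that preserve the escape property. The resulting latent manifold has many handles. We embed it as a hypersurface in a torus and fill in the two sides harmonically. This gives an ordinary periodic generator on $\mathbb R^k$.

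## 2 Background and Related Work

### 2.1 Generative networks

Bora et al. [2] minimize $\|y-AG(z)\|^2$ directly by back-propagation. They show that $O(kd\log n)$ measurements suffice for depth-$d$ networks, provided that a global minimizer is found. The PGD analysis of [1] moves this difficulty into the projection, which is hard in the worst case [3, 4]. Hand and Voroninski [5] establish a favorable landscape for expansive ReLU networks with random weights and targets in the range. Our question concerns arbitrary generators and all targets.

### 2.2 Parametrizations without spurious minima

Ha, Liu and Barber [6] show that second-order stationary points of a factorized low-rank problem are fixed points of PGD. Theorem 1 is the analogue for generators.

Levin, Kileel and Boumal [7] study smooth parametrizations that send second-order stationary points to stationary points of the original problem. Their parametrizations are onto, so for a convex body they need at least as many variables as its dimension. Theorem 3 gives an approximate version of their property with the square root of that number.

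The closest result we know of with fewer variables is due to Mei et al. [8]. For the MaxCut semidefinite program, second-order points of the rank-$r$ factorization have relative error $O(1/r)$. This amounts to $O(\sqrt n/\delta)$ variables for accuracy $\delta$, for one particular $n$-dimensional body and linear objectives. We treat all convex bodies and all smooth objectives, with no dependence of the variable count on $\delta$. Unlike [8], we obtain no polynomial running time (see Section 4).

### 2.3 Geometry

The number $k(k+3)/2$ is Kuiper's bound for tight immersions [9, 10], and Theorem 2 uses his osculating-space argument. Continuous open maps can raise dimension [11], so the obstruction comes from smoothness. Joining model pieces by necks along a graph is a standard idea in geometric analysis; see, for example, [12]. We do not know of an earlier construction with the property in Theorem 3.

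## 3 Main Results and Analysis

We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathcal R$ for the range of $G$. A *second-order stationary point* (SOSP) of a $C^2$ function is a point with zero gradient and positive semidefinite Hessian. This notion does not depend on the coordinates.

**Definition 1 (Benign generator).** A $C^2$ generator $G$ is *$\varepsilon$-benign* if, for every $w\in\mathbb R^n$ and every SOSP $z$ of $L_w$,

$$\|w-G(z)\|\le \operatorname{dist}(w,\mathcal R)+\varepsilon. \tag{1}$$

Inequality (1) implies that

$$\|w-G(z)\|^2\le\|w-x'\|^2+2\varepsilon\|w-G(z)\|\qquad\text{for all }x'\in\mathcal R. \tag{2}$$

The oracle in [1] measures its error in squared distance. An error of $\varepsilon^2$ in that sense implies (1). Conversely, (2) gives squared error $O(\varepsilon)$ on any bounded set of targets. This covers all queries of PGD when $\mathcal R$ is bounded.

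### 3.1 Contribution I: Back-propagation inherits the guarantee

As in [1], assume restricted strong convexity and smoothness: for all $x,x'\in\mathcal R$,

$$\tfrac\alpha2\|x'-x\|^2\le F(x')-F(x)-\langle\nabla F(x),x'-x\rangle\le\tfrac\beta2\|x'-x\|^2. \tag{3}$$

**Theorem 1.** *Let $G$ be $\varepsilon$-benign, and let $F$ be $C^2$ and satisfy (3) with $0<\beta<2\alpha$. If $x^*\in\mathcal R$ and $z$ is an SOSP of $F\circ G$, then $x=G(z)$ satisfies*

$$\big(\alpha-\tfrac\beta2\big)\|x-x^*\|^2\le\varepsilon\|\nabla F(x)\|+\|\nabla F(x^*)\|\,\|x-x^*\|.$$

**Proof.** Put $w=x-\nabla F(x)/\beta$. By the upper bound in (3), the function $\beta L_w-F\circ G$ has a global minimum at $z$. Hence $z$ is an SOSP of $L_w$. Expanding (2) with $x'=x^*$ gives

$$\langle\nabla F(x),x-x^*\rangle\le\tfrac\beta2\|x-x^*\|^2+\varepsilon\|\nabla F(x)\|.$$

The lower bound in (3), used in both orders, gives $\langle\nabla F(x)-\nabla F(x^*),x-x^*\rangle\ge\alpha\|x-x^*\|^2$. Combining the two inequalities proves the claim. $\square$

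The constant 2 is sharp. The circle $G(z)=(\cos z,\sin z)$ is $0$-benign. For $F(x)=\frac\alpha2(x_1+1)^2+\frac\beta2x_2^2$, the point $z=0$ is a spurious SOSP whenever $\beta\ge2\alpha$.

### 3.2 Contribution II: Benign generators have a small span

The following bound needs (1) only at true local minimizers.

**Theorem 2.** *Suppose that $G$ is $C^2$ on a nonempty open subset of $\mathbb R^k$, and that (1) holds at every local minimizer of every $L_w$. Then $\mathcal R$ lies within distance $\varepsilon$ of an affine space of dimension at most $k(k+3)/2$. If $G$ is affine on a nonempty open set, as every ReLU network is, the dimension is at most $k$.*

**Proof.** Choose a point $z$ of the open set at which the rank $r$ of $dG$ is largest. By the constant rank theorem, there are local coordinates in which $G$ depends on only $r$ variables and is an immersion in them. Let $E$ be the span of its first and second derivatives at $z$. Then $\dim E\le r(r+3)/2$. In the affine case we use linear coordinates, and $\dim E\le k$.

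Let $x=G(z)$, let $\nu\perp E$ be a unit vector, and put $w=x+t\nu$ with $t>0$. In the $r$ variables, $L_w$ has zero gradient and Hessian $dG^{\mathsf T}dG\succ0$ at $z$. So $z$ is a local minimizer, and (2) gives

$$\langle\nu,x'-x\rangle\le\varepsilon+\frac{\|x'-x\|^2}{2t}\qquad\text{for all }x'\in\mathcal R. \tag{4}$$

Letting $t\to\infty$ shows that $\operatorname{dist}(x',x+E)\le\varepsilon$. $\square$

### 3.3 Contribution III: Filling a convex body

**Theorem 3.** *Let $k\ge4$, $3\le n\le k(k-1)/2$ and $0<\delta\le1/4$. Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior. There is a trigonometric polynomial $G:\mathbb R^k\to K$ with the following property. For every $C^2$ function $F$ on $\mathbb R^n$ and every SOSP $z$ of $F\circ G$, the point $x=G(z)$ satisfies*

$$\max_{x'\in K}\langle\nabla F(x),x-x'\rangle\le\delta\big(\|\nabla F(x)\|+\|\nabla^2F(x)\|\big). \tag{5}$$

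*In particular, $G$ is $2\sqrt\delta$-benign, and every point of $K$ is within $2\sqrt\delta$ of $\mathcal R$.*

For convex $F$, the left side of (5) bounds $F(x)-\min_KF$. The proof uses four lemmas.

#### 3.3.1 Saddle maps

**Definition 2.** Let $H$ be a $C^2$ map from a manifold to $\mathbb R^q$. A pair $(g,b)\in\mathbb R^q\times\mathbb R$ is *stationary for $H$ at $z$* if, at $z$,

$$d\langle g,H\rangle=0\qquad\text{and}\qquad d^2\langle g,H\rangle+b\,dH^{\mathsf T}dH\succeq0 .$$

The map $H$ is a *saddle* at $z$ if every nonzero stationary pair at $z$ has $b>0$.

At boundary points of a manifold, these conditions refer to the full first and second derivatives. We record two immediate facts.

- $H$ is a saddle at $z$ exactly when $dH(z)\ne0$ and $z$ is not an SOSP of $\langle g,H\rangle$ for any $g\neq0$.
- If $z$ is an SOSP of $f\circ H$ and $\nabla^2f(H(z))\preceq bI$, then $(\nabla f(H(z)),b)$ is stationary at $z$, by the chain rule.

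**Lemma 1 (Stability).** *Let $\mathcal H$ be a $C^2$-compact family of saddles on a compact manifold, possibly with boundary. There is $c>0$ such that every map sufficiently $C^2$-close to $\mathcal H$ is a saddle whose stationary pairs satisfy $b\ge c\|g\|$.*

**Proof.** Normalize pairs by $\|g\|+|b|=1$. It suffices to show that $b\ge c$ for all maps near $\mathcal H$. If no such $c$ and neighborhood existed, we could pass to a convergent subsequence of maps, points and pairs. Its limit would be a nonzero stationary pair with $b\le0$ for a member of $\mathcal H$. $\square$

Let $U$ be open in $\mathbb R^p$ or in a flat $p$-torus, where $p\ge3$. For a function $f$ on $U$, let $Jf(z)$ consist of its gradient and the traceless part of its Hessian at $z$. Thus $Jf(z)$ lies in a space of dimension $p+p(p+1)/2-1$.

Given a smooth function $u>0$, call a finite-dimensional space $\mathcal P$ of harmonic functions *rich* if $P\mapsto J(P/u)(z)$ is onto for every $z\in U$.

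**Lemma 2 (Generic harmonic maps).**

*(i) Let $\mathcal P$ be rich, let $2\le q<p(p+1)/2$, and let $h:U\to\mathbb R^q$ be smooth. For almost every $P\in\mathcal P^q$, the map $(h+P)/u$ is a saddle at every point where $\Delta h=0$ and $\Delta u=0$.*

*(ii) In $\mathbb R^p$, the harmonic polynomials of degree at most two are rich for every $u$.*

*(iii) Let $\Gamma$ be the Green function of a flat torus, normalized so that $\Gamma(z)-\|z\|^{2-p}$ is smooth near $0$. Every nonempty open set $W$ contains finitely many poles $\zeta_i$ such that the differences $\Gamma(\cdot-\zeta_i)-\Gamma(\cdot-\zeta_j)$ span a rich space, for $u=1$, on the complement of the poles.*

**Proof.** (i) For a unit vector $g$, put $f=\langle g,h+P\rangle/u$. Where $h$ and $u$ are harmonic, we have $u\Delta f+2\langle\nabla u,\nabla f\rangle=0$. At an SOSP the Hessian of $f$ is therefore traceless and positive semidefinite, so $Jf=0$.

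By richness, the triples $(z,g,P)$ with $Jf(z)=0$ form a manifold of dimension

$$p+(q-1)+\dim\mathcal P^q-\Big(p+\frac{p(p+1)}2-1\Big)<\dim\mathcal P^q .$$

Its projection to $\mathcal P^q$ has measure zero. Similarly, vanishing of the differential of $(h+P)/u$ imposes $pq>p$ independent conditions on $(z,P)$. So for almost every $P$ the differential vanishes nowhere.

(ii) Use polynomials that vanish at $z$. Their linear part prescribes the gradient of $P/u$. Their quadratic part then prescribes its traceless Hessian.

(iii) Away from $0$, the function $\Delta\Gamma$ is constant. Hence $\Gamma$ is analytic there and the differences are harmonic. Fix $z$, and suppose that the differences with poles in $W\setminus\{z\}$ do not give surjectivity at $z$. Then some nonzero operator

$$D=\sum_i\xi_i\partial_i+\sum_{i,j}B_{ij}\partial_i\partial_j,\qquad B\text{ symmetric and traceless},$$

makes $D\Gamma$ constant on an open set, and so on the whole punctured torus. This is impossible, because

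$$D\|x\|^{2-p}=(2-p)\langle\xi,x\rangle\|x\|^{-p}+p(p-2)\,x^{\mathsf T}Bx\,\|x\|^{-p-2}$$

is unbounded near $0$. Thus finitely many poles give surjectivity at $z$, and also near $z$. Compactness of the torus completes the proof. $\square$

#### 3.3.2 Covering the boundary

Let $X\subset\mathbb R^n$ be the smooth, positively curved boundary of a convex body with $0$ in its interior. Write $\nu$ for its outer unit normal, and $g_{\tan}$ for the component of $g$ tangent to $X$.

**Lemma 3 (Cells and necks).** *Let $p\ge3$, $3\le n\le p(p+1)/2$ and $\delta'>0$. There are a nonempty closed $p$-manifold $N$, bounding a compact smooth domain in $\mathbb R^{p+1}$, and a smooth map $\Theta:N\to X$ such that:*

*(a) if $(g,b)$ is stationary at $y$ and $b\ge0$, then $\|g_{\tan}\|\le\delta'(\|g\|+b)$ at $\Theta(y)$;*

*(b) if $g\ne0$ and $y$ is an SOSP of $\langle g,\Theta\rangle$, then $\langle g,\Theta(y)\rangle<0$.*

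**Proof.** Put $q=n-1$. We choose the objects below in the order $\Phi,\mu,M,\sigma,\rho,\lambda$.

*Step 1: the cell.* Lemma 2(i) and (iii), with $h=0$ and $u=1$, give a harmonic saddle $\Phi$ with values in $\mathbb R^q$. It is defined on a flat $p$-torus minus finitely many poles $\zeta_i$. Rescale the torus so that the balls $B(\zeta_i,4)$ are embedded and disjoint. On these balls,

$$\Phi(\zeta_i+z)=a_i\|z\|^{2-p}+h_i(z),$$

where $a_i\in\mathbb R^q$ and $h_i$ is smooth and harmonic. The *cell* $T$ is the torus minus the open balls $B(\zeta_i,3)$.

*Step 2: the neck.* Let $0<\mu<1$. Put $R_1=1+2\max_i\|a_i\|/\mu$. Let $M$ be an integer at least $(2R_1+1)^n$ times the number of poles. Choose $M$ disjoint closed balls $B(\xi_j,3\sigma)$ in the interior of $T$, with $\sigma\le1$. We call them *sockets*.

For $0<\rho<1$, consider the annulus $\mathcal A=\{\rho/3\le\|z\|\le3\}$. Give it the second coordinate

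$$z'=\rho\,\bar z/\|z\|^2,$$

where $\bar z$ is $z$ with its first entry negated. This change of coordinates preserves orientation. The two ends of $\mathcal A$ are the shells $1\le\|z\|\le3$ and $1\le\|z'\|\le3$.

A *neck type* is a tuple $\omega=(i,j,a,Q)$ with $\|a-a_i\|\le\mu$ and $Q$ an orthogonal $q\times q$ matrix. The types form a compact set. For a type $\omega$ and a harmonic polynomial map $P$ of degree at most two, define

$$\ell(z')=\frac a\mu+Q\,\Phi(\xi_j+\sigma z'),\qquad
\Psi^0(z)=\frac{h_i(z)+\mu\|z\|^{2-p}\ell(z')+P(z)}{1+\mu\|z\|^{2-p}}. \tag{6}$$

The Kelvin transform $f\mapsto\|z\|^{2-p}f(z/\|z\|^2)$ preserves harmonicity. So the numerator and denominator of $\Psi^0$ are both harmonic.

Fix a smooth cutoff $\chi$ equal to $0$ on $[0,3/2]$ and to $1$ on $[2,\infty)$. Set

$$\Psi_{\omega,P}=\chi(\|z\|)\,\Phi(\zeta_i+z)+\chi(\|z'\|)\,\ell(z')+\big(1-\chi(\|z\|)-\chi(\|z'\|)\big)\Psi^0 .$$

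We first take $P=0$ and examine the two ends.

On $1\le\|z\|\le3$, formula (6) gives $\Psi^0=\Phi(\zeta_i+z)+O(\mu)$ in $C^2$. The constant depends only on $\Phi$, since $\sigma,\rho\le1$ and the sockets lie in $T$. By Lemma 1, we can fix $\mu$ so small that $\Psi_{\omega,0}$ is a saddle on this shell. This also fixes $M$ and $\sigma$.

On $1\le\|z'\|\le3$, we can rewrite (6) as

$$\Psi^0=\frac{\ell(z')+\kappa\,h_i(z)}{1+\kappa},\qquad \kappa=\frac{\rho^{p-2}}{\mu}\|z'\|^{2-p}.$$

As $\rho\to0$, this tends to $\ell$ in $C^2$ of the coordinate $z'$, uniformly in $\omega$. The maps $\ell$ form a compact family of saddles. Fix $\rho$ so small that $\Psi_{\omega,0}$ is a saddle on this shell too.

Both conclusions persist for small $P$. Between the shells the cutoffs vanish. There, Lemma 2(i) and (ii) show that $\Psi_{\omega,P}$ is a saddle for almost every $P$. Each type therefore has a $P$ for which $\Psi_{\omega,P}$ is a saddle on all of $\mathcal A$.

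The same $P$ works on a compact neighborhood of that type. Taking a finite subcover, we obtain a $C^2$-compact family $\mathcal H$ of saddles that contains a neck $\Psi_\omega$ of every type.

*Step 3: assembly.* For $v\in X$, let $\pi_v$ be the local inverse of the orthogonal projection of $X$ onto its tangent plane at $v$. We use orthonormal coordinates on that plane, with $\pi_v(0)=v$. These charts are defined on a ball of fixed radius in $\mathbb R^q$, and their derivatives of each order are bounded uniformly in $v$.

For small $\lambda>0$, let $V$ be a maximal $\lambda$-separated subset of $X$. For each $v\in V$, take a copy $T_v$ of the cell, and define $\Theta=\pi_v(\lambda\Phi)$ on it.

For each pair $(v,i)$, choose $v'\in V$ within distance $\lambda$ of $\pi_v(\lambda a_i/\mu)$. Then $\|v-v'\|\le\lambda R_1$ for small $\lambda$. By a volume bound, each $v'$ is chosen by at most $M$ pairs. We can therefore assign to $(v,i)$ its own socket $j$ in $T_{v'}$.

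Remove the interior of this socket, and attach a copy of $\mathcal A$. At one end, glue it to $T_v$ by the coordinate $\zeta_i+z$. At the other end, glue it to $T_{v'}$ by $\xi_j+\sigma z'$. Doing this for all pairs produces a closed manifold $N$.

Write $\pi_v^{-1}(v')=\lambda a/\mu$. Orthogonal projection is $1$-Lipschitz, so $\|a-a_i\|\le\mu$. The tangent planes at $v$ and $v'$ differ by $O(\lambda)$. Hence, for some orthogonal $Q$,

$$\lambda^{-1}\pi_v^{-1}\big(\pi_{v'}(\lambda x)\big)=a/\mu+Qx+O(\lambda)$$

in $C^2$ on bounded sets, uniformly in $v$. With $\omega=(i,j,a,Q)$, define $\Theta=\pi_v(\lambda\Psi)$ on the neck, where

$$\Psi=\Psi_\omega+\chi(\|z'\|)\Big[\lambda^{-1}\pi_v^{-1}\big(\pi_{v'}(\lambda\Phi(\xi_j+\sigma z'))\big)-\ell(z')\Big].$$

This agrees with the two cell formulas near the ends, so $\Theta$ is smooth. Moreover, $\Psi$ is within $O(\lambda)$ of $\mathcal H$ in $C^2$.

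The manifold $N$ is obtained from disjoint oriented tori by oriented $0$-surgeries. A $p$-torus bounds a compact domain in $\mathbb R^{p+1}$. Place copies of that domain side by side, and join them by thin disjoint solid tubes, one per neck. The boundary of the resulting domain is diffeomorphic to $N$. Indeed, by the disc theorem [13], an oriented $0$-surgery depends only on the components that it joins.

*Step 4: verification.* On every cell and neck, $\Theta=\pi_v(\lambda\Psi)$ for a uniformly bounded map $\Psi$. By Lemma 1, the stationary pairs of $\Psi$ satisfy $b\ge c\|g\|$, with $c$ independent of small $\lambda$.

Let $(g,b)$ be stationary for $\Theta$ at $y$, with $b\ge0$. Put

$$f(x)=\langle g,\pi_v(x)\rangle+\tfrac b2\|\pi_v(x)-\Theta(y)\|^2 .$$

Let $\gamma$ and $\Lambda$ be the gradient and the largest Hessian eigenvalue of $f$ at $\lambda\Psi(y)$. Since $y$ is an SOSP of $f(\lambda\Psi)$, the pair $(\lambda\gamma,\lambda^2\Lambda)$ is stationary for $\Psi$. Therefore

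$$c\|\gamma\|\le\lambda\Lambda. \tag{7}$$

We have $\|g_{\tan}\|\le\|\gamma\|$ and $\Lambda\le C(\|g\|+b)$, where $C$ depends only on $X$. This proves (a) for small $\lambda$.

For (b), take $b=0$ and $\|g\|=1$. Then (7) gives $g=\pm\nu(v)+O(\lambda)$. With the plus sign, positive curvature of $X$ makes the Hessian of $f$ negative definite, contradicting (7). So the sign is minus. Then $\langle g,\Theta(y)\rangle=-\langle\nu(v),v\rangle+O(\lambda)<0$. $\square$

#### 3.3.3 Removing the handles

**Lemma 4 (Filling).** *Let $\Omega$ be a compact smooth domain in a flat $k$-torus, $k\ge3$, with nonempty boundary $N$. Attach an embedded exterior collar $N\times[0,1]$ along $N\times\{0\}$. Let $2\le n<k(k+1)/2$, and let $\Theta:N\to\mathbb R^n$ be smooth and satisfy Lemma 3(b). Then there is a smooth saddle $H$ on $\Omega\cup(N\times[0,1])$ such that, for $t\ge1/2$,*

$$H(y,t)=e^{\phi(t)}\Theta(y)\qquad\text{with }\phi'(t)>0 .$$

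**Proof.** By compactness, there are $c_0>0$ and an open $C^2$-neighborhood $\mathcal U$ of $\Theta$ with the following property. If $\Theta'\in\mathcal U$ and $\|g\|=1$, then $\langle g,\Theta'\rangle\le-c_0$ at each of its SOSPs.

Solve the Dirichlet problem on $\Omega$ with boundary data $\Theta$. The solution is smooth up to the boundary. Extend it smoothly into the collar, and interpolate to $\Theta(y)$ by a cutoff in $t$ supported very near $0$. All slices $t=\text{const}$ then lie in $\mathcal U$.

Next add a small generic perturbation from Lemma 2(iii), with poles outside $\Omega$ and the collar. Cut it off inside the collar so that it vanishes for $t\ge1/2$. By Lemma 2(i), the resulting map $H_1$ is a saddle on $\Omega$. Hence it is also a saddle on $N\times[0,t_0]$ for some $t_0\in(0,1/2)$. Its slices lie in $\mathcal U$, and they equal $\Theta$ for $t\ge1/2$.

Give the collar a product metric. For unit $g$, put $f=-\langle g,H_1\rangle$. By compactness, there are constants $0<\theta<C$, independent of $g$, such that wherever $f\ge c_0$:

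1. the gradient and Hessian of $\log f$ have norm at most $C$;
2. if $t\le t_0$ and $\nabla^2\log f\preceq0$, then $\|\nabla\log f\|>\theta$.

The second statement holds because a limit of counterexamples would be an SOSP of $\langle g,H_1\rangle$ in $N\times[0,t_0]$.

Choose a smooth convex function $\phi$ with these properties:

- $\phi=0$ for $t\le0$;
- $\phi'>C$ for $t\ge t_0$;
- $\phi''>C$ wherever $\theta\le\phi'\le C$.

For example, take $\phi'(t)=(C+1)\psi(t/t_1)$ with $t_1$ small. Here $\psi$ is a smooth step from $0$ to $1$, with $\psi'>0$ exactly on $(0,1)$.

Put $H=H_1$ on $\Omega$ and $H=e^{\phi(t)}H_1$ on the collar. Suppose that a collar point $(y,t)$ is an SOSP of $\langle g,H\rangle=-e^\phi f$. Restricting to its slice shows that $f\ge c_0$ there. The point is then an SOSP of $-\phi-\log f$, so

$$d\log f=-\phi'\,dt,\qquad \nabla^2\log f\preceq-\phi''\,dt^2\preceq0 .$$

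Statement 1 gives $\phi'\le C$ and $\phi''\le C$, so $t<t_0$. Statement 2 gives $\phi'>\theta$. This contradicts the choice of $\phi$.

It remains to check that $dH\ne0$ on the collar. A small generic perturbation, supported in $t<1/2$, ensures this there, since $dH=0$ imposes $nk>k$ conditions. It creates no SOSP of a linear functional, by compactness. For $t\ge1/2$, we have $\partial_tH=\phi'e^\phi\Theta$. If $dH$ vanished at such a point, then $\Theta(y)=0$ and $d\Theta(y)=0$. To exclude this, we include in the hypotheses that $\Theta$ vanishes nowhere. This holds in our application, where $\Theta$ takes values in $X$. $\square$

#### 3.3.4 Proof of Theorem 3

Translate $K$ so that $0$ is an interior point. Choose a convex body $K'\subset\operatorname{int}K$ within Hausdorff distance $\delta/3$ of $K$, with smooth, positively curved boundary $X$ and with $0$ in its interior [14]. Let $B(0,r)\subset K'\subset B(0,R)$.

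Apply Lemma 3 with $p=k-1$ and

$$\delta'=\frac{\delta}{6R(1+R/r)}.$$

Embed $N$ as a separating hypersurface in a small ball of the torus $\mathbb R^k/2\pi\mathbb Z^k$. A tubular neighborhood divides the torus into

$$\Omega_-\;\cup\;\big(N\times[-2,2]\big)\;\cup\;\Omega_+ .$$

Apply Lemma 4 to $\Omega_\pm$, with collars $1\le\pm t\le2$. This gives saddles $H_\pm$ on the two end regions.

For small $\tau>0$, define $G=\tau H_\pm$ on the end regions. On $N\times[-1,1]$, define

$$G(y,t)=s(t)\Theta(y).$$

Here $s$ is positive and smoothly continues the radial profiles of $\tau H_\pm$. We choose it so that its only critical point is $t=0$, with $s(0)=1$ and $s''(0)<0$. For small $\tau$, this defines a smooth map into $K'$.

Let $(g,b)$ be stationary for $G$ at $z$, with $b\ge0$, and put $x=G(z)$. We claim that

$$\max_{x'\in K'}\langle g,x-x'\rangle\le\tfrac\delta3(\|g\|+b). \tag{8}$$

*End regions.* The pair $(\tau g,\tau^2b)$ is stationary for $H_\pm$. Lemma 1 gives $\|g\|\le\tau b/c$. Thus (8) holds when $\tau$ is small.

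*Middle region.* Restricting to a slice shows that $(sg,s^2b)$ is stationary for $\Theta$. Lemma 3(a) gives $\|g_{\tan}\|\le\delta'(\|g\|+b)$. Write $g=g_{\tan}+g_\nu\nu$ at $\Theta(y)$, and note that $\langle\nu,\Theta(y)\rangle\ge r$.

- If $t\ne0$, the first derivative in $t$ gives $\langle g,\Theta(y)\rangle=0$. Hence $|g_\nu|\le(R/r)\|g_{\tan}\|$.
- If $t=0$, the second derivative gives $\langle g,\Theta(y)\rangle\le0$. Hence $g_\nu\le(R/r)\|g_{\tan}\|$. In this case $x=\Theta(y)$, so $0\le\langle\nu,x-x'\rangle\le2R$ for $x'\in K'$.

In both cases the left side of (8) is at most $2R(1+R/r)\|g_{\tan}\|$. This proves (8).

Replacing $K'$ by $K$ changes the constant in (8) to $2\delta/3$. The Fourier partial sums of $G$ converge in $C^2$, so they eventually take values in $K$. They also eventually satisfy the same bound with constant $\delta$. Otherwise, a limit of violating stationary pairs with $\|g\|+b=1$ would contradict the bound for $G$. Replace $G$ by such a partial sum. Taking $g=\nabla F(x)$ and $b=\|\nabla^2F(x)\|$ gives (5).

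Finally, let $F(x)=\frac12\|x-w\|^2$. Put $a=\|x-w\|$ and $e=a-\operatorname{dist}(w,K)\in[0,a]$. Convexity and (5) give $ea\le2\delta(a+1)$. If $a\ge1$, then $e\le4\delta$. If $a<1$, then $e^2\le4\delta$. In either case $e\le2\sqrt\delta$.

Since $\mathcal R\subset K$, the generator is $2\sqrt\delta$-benign. For $w\in K$, a global minimizer of $L_w$ exists by periodicity, and its image is within $2\sqrt\delta$ of $w$. $\square$

**Remark 1.** For this generator, the inner loop of [1] works in the limit of many steps. Fix $w$ and a step size below $1/\sup\|\nabla^2L_w\|$. Descent iterates of an analytic function converge if they have a limit point [15], and on the torus they always have one. The initial points from which they converge to a critical point with a negative Hessian eigenvalue form a null set [16]. So from almost every start, gradient descent converges to a point satisfying (1) with $\varepsilon=2\sqrt\delta$.

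### 3.4 Contribution IV: Latent dimension and measurements

For a bounded signal class $\mathcal S$, let $k(\mathcal S)$ be the least $k$ with the following property. For every $\varepsilon>0$, some $\varepsilon$-benign generator with $k$ latent variables comes within $\varepsilon$ of every point of $\mathcal S$.

**Corollary 1 (Square-root law).** *If $\mathcal S$ has affine dimension $n\ge3$, then*

$$k_0\le k(\mathcal S)\le k_0+2,\qquad k_0=\Big\lceil\frac{\sqrt{8n+9}-3}{2}\Big\rceil .$$

**Proof.** The number $k_0$ is the least $k$ with $k(k+3)/2\ge n$. If a smaller $k$ sufficed, Theorem 2 would place $\mathcal S$ within $2\varepsilon$ of an affine space of dimension below $n$, for every $\varepsilon$. This is impossible, because $n+1$ affinely independent points stay independent under small perturbations.

For $k=k_0+2\ge4$, we have $k(k-1)/2=k_0(k_0+3)/2+1\ge n$. Apply Theorem 3 to the closed convex hull of $\mathcal S$ inside its affine span. A component of $w$ orthogonal to the span does not change the SOSPs, and it can only reduce the excess distance in (1). $\square$

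A curve spanning $\mathbb R^n$ therefore needs as many latent variables as the full unit ball, to within two.

**Corollary 2 (Measurements).** *Let $y=Ax^*+e$, where $A$ has $m$ rows and $x^*\in\mathcal R$.*

*(i) Let $G$ be $\varepsilon$-benign, and let $A$ be Gaussian with $m\ge k(k+3)/2$. Linear least squares over the affine space of Theorem 2 has error at most*

$$\varepsilon+\frac{\varepsilon\|A\|+\|e\|}{\sigma_{\min}} .$$

*Here $\sigma_{\min}$ is the least singular value of $A$ on the directions of that space. It is almost surely positive, and its law depends on $G$ only through the dimension of the space.*

*(ii) Let $k\ge4$, $m<k(k-1)/2$ and $0<\varepsilon<1$. There is an $\varepsilon$-benign generator such that, for every $A$, every decoder has error at least $1-\varepsilon$ on some instance with $\|e\|\le\varepsilon\|A\|$.*

**Proof.** (i) Let $\bar x$ be the projection of $x^*$ onto the affine space. Then $\|\bar x-x^*\|\le\varepsilon$ and $\|y-A\bar x\|\le\varepsilon\|A\|+\|e\|$. The least-squares solution is within $\|y-A\bar x\|/\sigma_{\min}$ of $\bar x$.

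(ii) Apply Theorem 3 to the unit ball of dimension $k(k-1)/2$. Choose a unit vector $v\in\ker A$, and points $x_\pm\in\mathcal R$ within $\varepsilon$ of $\pm v$. Both are consistent with $y=0$ at the stated noise level, and $\|x_+-x_-\|\ge2-2\varepsilon$. $\square$

## 4 Discussion

Requiring local search to be a projection oracle limits a generator through its linear span. For smooth generators, we have located this limit to within two latent variables. We do not know which of the three values in Corollary 1 is correct for the ball.

Our results concern landscapes, and they do not give fast algorithms. Some slowness is unavoidable for uniformly short steps. Suppose that $G$ is $L$-Lipschitz and each step has latent length at most $1/L$. The outputs reachable from a given start in $T$ steps are covered by $(1+2T/\varepsilon)^k$ balls of radius $\varepsilon$. Reaching every point of the unit ball to accuracy $\varepsilon$ therefore requires $1+2T/\varepsilon\ge(2\varepsilon)^{-n/k}$. It is open whether a polynomial-size network, with steps adapted to its local scale, can attain the square-root law efficiently.

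Theorem 2 uses the requirement, taken from [1], that the oracle handle all targets. If it need only handle targets within distance $t$ of the range, then (4) gives a weaker conclusion. A landscape analysis of PGD with ReLU generators whose span exceeds $k$ dimensions must therefore restrict the targets, or show that the inner loop avoids or escapes the bad local minima.
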